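\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\stackrel{\mathcal P}{\to}}
\newcommand{\toD}{\stackrel{\mathcal D}{\to}}
\newcommand{\hS}{\widehat\Sigma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large\bf A Short Validity Proof for Quadratic Form based\\
Multiple Contrast Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple contrast tests built from quadratic forms compare the mean vectors of
several groups and also locate the differences. Sattler, Pauly and Munko
introduced these tests and showed that a parametric bootstrap provides valid
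critical values. Their proof rests on a conditional Lindeberg--Feller theorem and
on external lemmas about data-driven quantiles.

We prove the same results, under the same assumptions, without either tool. The
bootstrap theorem follows from one identity: each bootstrap statistic is a
quadratic form in a standard normal vector independent of the data, and the matrix
of this form converges in probability. The asymptotic level and the strong control
of the family-wise error rate then follow from an elementary bound on adjusted
$p$-values. The Monte-Carlo and wild bootstrap versions are covered as well.
\end{abstract}

\section{Motivation and introduction}

When the mean vectors of several groups differ, one usually wants to know which
groups or components are responsible. For this purpose, \cite{SPM} split a linear
hypothesis into blocks and test each block with a standardized quadratic form, for
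instance of Wald or ANOVA type. The resulting quadratic form based multiple
contrast test (QFMCT) needs neither normality nor equal covariance matrices. Its
limit distribution depends on unknown parameters, so critical values are obtained
by resampling. The main theorem of that paper (Theorem~5.1 there) states that a
parametric bootstrap reproduces the joint limit of all quadratic forms.

The original proof checks the conditions of a conditional Lindeberg--Feller
theorem, using fourth moments and the Cauchy--Schwarz and Markov inequalities. It
then passes to the quadratic forms by Slutsky's theorem and continuous mapping,
again given the data. The same route appears in related designs, see, e.g.,
\cite{FBP}. Validity of the tests is deduced from Lemmas~S7 and~S8 and Remark~1 of
\cite{Munko}, which yield convergence of the critical values. This requires strict
monotonicity of the limiting error rate, which \cite{SPM} assert without proof.

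The present paper shortens both steps. For the bootstrap theorem, we compare the
bootstrap statistic with a random vector that has exactly the limit distribution
and is independent of the data. No central limit theorem, moment bound or
conditional Slutsky theorem is needed. For the tests, we approximate the adjusted
$p$-values uniformly, so that no convergence of quantiles or of the data-driven
local level has to be shown. The monotonicity statement is proved along the way.

The ingredients have precedents. That a Gaussian bootstrap mean is conditionally
Gaussian is well known. The closest earlier argument we know is the proof of
Theorem~4 in \cite{ZPB}, which starts from the conditional law of the bootstrap
estimator and handles the studentization by conditional moment calculations.
Couplings in bootstrap proofs go back to \cite{BF}, and we keep the factorization
of the bootstrap covariance estimator from \cite{SPM}. Transforming a statistic
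twice by estimated distribution functions is the prepivoting of \cite{Beran}, or
the min-$p$ adjustment of \cite{WY}; for $p$-value versions of the present type of
test see \cite{Munko} and \cite{Baumeister}. A general theory of such balanced
procedures is due to \cite{RW}, who also derive strict monotonicity from a
connected support. Our contribution is the short, self-contained proof assembled
from these ideas.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tests} introduces
the hypotheses and test statistics. The bootstrap theorem and its consequence for
the tests are stated in Section~\ref{sec:res}, and Section~\ref{sec:concl}
concludes. The appendix contains all proofs and treats the wild bootstrap.

\section{Model}\label{sec:model}

The observations are independent $d$-dimensional random vectors
\[
X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i,
\]
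with centered errors. For each group $i$ and component $j$, the law of
$\epsilon_{ikj}$ does not depend on $k$. All limits refer to
$N=\sum_i n_i\to\infty$, and we assume for $i=1,\dots,a$:
\begin{itemize}
\item[(A1)] $n_i/N\to\kappa_i\in(0,1]$;
\item[(A2)] $\Sigma_i=\Cov(\epsilon_{ik})$ exists and is the same for all $k$. It
may be singular.
\end{itemize}
Let $\overline X_i$ and $\hS_i$ be the mean and the empirical covariance matrix
(with divisor $n_i-1$) of group $i$. Stack the $\overline X_i$ and the $\mu_i$ into
$\overline X,\mu\in\R^{ad}$, and define the block diagonal matrices
\[
\Sigma=\bigoplus_{i=1}^a\kappa_i^{-1}\Sigma_i,\qquad
\hS=\bigoplus_{i=1}^a\frac{N}{n_i}\hS_i .
\]
The law of large numbers and the central limit theorem give
\begin{equation}\label{eq:basic}
\hS\toP\Sigma,\qquad
T_N:=\sqrt N(\overline X-\mu)\toD Z\sim\mathcal N_{ad}(0,\Sigma).
\end{equation}
Only the first of these two facts enters the proof of the main theorem.

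\section{Global and Multiple Testing of MANOVA Hypotheses}\label{sec:tests}

Consider local hypotheses $\mathcal H_0^{(\ell)}:C_\ell\mu=\beta_\ell$,
$\ell=1,\dots,L$, with $C_\ell\in\R^{r_\ell\times ad}$ and
$\beta_\ell\in\R^{r_\ell}$. Their intersection is the global hypothesis
$\mathcal H_0$. The type of quadratic form is specified by symmetric positive
semidefinite matrices $M_\ell(S)=M(C_\ell,S)$, which depend measurably on a
covariance matrix $S$. Examples are $I_{r_\ell}$ (ANOVA type) and
$(C_\ell SC_\ell^\top)^+$ (Wald type). As in \cite{SPM}, it is required that
$M_\ell(S_N)\toP M_\ell(\Sigma)$ for the consistent estimators $S_N$ of $\Sigma$
that are inserted, including the bootstrap ones. Put
\[
v_\ell(S)=2\tr\big([C_\ell^\top M_\ell(S)C_\ell S]^2\big),\qquad
K_\ell(S)=v_\ell(S)^{-1/2}\,C_\ell^\top M_\ell(S)C_\ell ,
\]
with the convention $0^{-1/2}:=0$. For a consistent estimator $\widetilde\Sigma$,
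such as $\hS$, the test statistics are
\[
Q_{N\ell}=N\,v_\ell(\widetilde\Sigma)^{-1/2}\,
(C_\ell\overline X-\beta_\ell)^\top M_\ell(\widetilde\Sigma)
(C_\ell\overline X-\beta_\ell).
\]
Degenerate limits are excluded by the assumption
\begin{itemize}
\item[(A3)] $C_\ell^\top M_\ell(\Sigma)C_\ell\Sigma$ has a nonzero eigenvalue for
every $\ell$.
\end{itemize}
This matrix has the same eigenvalues as the positive semidefinite matrix
$\Sigma^{1/2}C_\ell^\top M_\ell(\Sigma)C_\ell\Sigma^{1/2}$. Hence (A3) means
$v_\ell(\Sigma)>0$, and for the estimators $S_N$ above it implies
\begin{equation}\label{eq:K}
K_\ell(S_N)\toP K_\ell(\Sigma).
\end{equation}
All limits and resampling statistics will be expressed through the map
\[
\psi(z,S)=\big(z^\top K_\ell(S)z\big)_{\ell=1}^L,\qquad z\in\R^{ad},
\]
and we write $Q=(Q_1,\dots,Q_L)^\top=\psi(Z,\Sigma)$.

\begin{lemma}\label{lem:limit}
Under (A1)--(A3), each $Q_\ell$ has a continuous distribution function, and
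$(Q_{N\ell})_{\ell\in\mathcal T}\toD(Q_\ell)_{\ell\in\mathcal T}$ for every index
set $\mathcal T$ of true local hypotheses.
\end{lemma}

The component-wise hypotheses $\mu_{1j}=\dots=\mu_{aj}$, $j=1,\dots,d$, of one-way
MANOVA have their own notation in \cite{SPM}. Let $P_a$ be the $a\times a$
centering matrix, and let $D_j\in\R^{a\times ad}$ select the $j$th component of
each group. With $z^{(j)}=D_jz$ and $S^{(j)}=D_jSD_j^\top$, the role of $\psi$ is
played by the map $\widetilde\psi$ with components
\begin{align*}
\widetilde\psi_j(z,S)&=\widetilde v_j(S)^{-1/2}\,
(P_az^{(j)})^\top\widetilde M(P_a,S^{(j)})P_az^{(j)},\\
\widetilde v_j(S)&=2\tr\big([P_a^\top\widetilde M(P_a,S^{(j)})P_aS^{(j)}]^2\big).
\end{align*}
Here $\widetilde M$ meets the same requirements as $M$. We keep the standing
assumption $\widetilde v_j(\Sigma)>0$ of that paper and write
$\widetilde Q=\widetilde\psi(Z,\Sigma)$.

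\section{Resampling Procedures}\label{sec:res}

Let $Y_{ik}$ be i.i.d.\ $\mathcal N_d(0,I_d)$ and independent of the data. The
parametric bootstrap sample is $X_{ik}^\star=\hS_i^{1/2}Y_{ik}$. From it,
$\overline X^\star$ and $\hS^\star$ are computed in the same way as $\overline X$
and $\hS$, and the bootstrap statistics are
\[
Q_N^\star=\psi\big(\sqrt N\,\overline X^\star,\hS^\star\big),\qquad
\widetilde Q_N^\star=\widetilde\psi\big(\sqrt N\,\overline X^\star,\hS^\star\big).
\]
The Monte-Carlo approach uses $Q_N^{MC}=\psi(\hS^{1/2}G,\hS)$ instead, where
$G\sim\mathcal N_{ad}(0,I_{ad})$ is independent of the data.

We write $V_N\rightsquigarrow V$ if the conditional law of $V_N$ given the data
$X$ converges weakly to the law of $V$ in probability. This means
\[
\sup_f\big|\E[f(V_N)\mid X]-\E f(V)\big|\toP0,
\]
where $f$ ranges over the $1$-Lipschitz functions with $|f|\le1$. The main theorem
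reads as follows.

\begin{theorem}[Theorem~5.1 of \citealp{SPM}]\label{thm:main}
Under (A1) and (A2), we have $\hS^\star\toP\Sigma$ and
\begin{itemize}
\item[(a)] $\sqrt N\,\overline X^\star\rightsquigarrow Z$,
\item[(b)] $\widetilde Q_N^\star\rightsquigarrow\widetilde Q$,
\item[(c)] $Q_N^\star\rightsquigarrow Q$, provided that (A3) holds as well.
\end{itemize}
\end{theorem}

To obtain a test at level $\alpha\in(0,1)$, draw replicates $Q^1,\dots,Q^B$ of the
resampling statistic, i.i.d.\ given the data. For
$\gamma\in\Gamma_B=\{0,1/B,\dots,(B-1)/B\}$, let $q_{\ell,\gamma}$ be the
empirical $(1-\gamma)$-quantile of $Q_\ell^1,\dots,Q_\ell^B$, that is, the
$(B-B\gamma)$th smallest of these values. The local level is
\begin{equation}\label{eq:level}
\widehat\gamma=\max\Big\{\gamma\in\Gamma_B:\ \frac1B\sum_{b=1}^B
\ind\{Q_\ell^b>q_{\ell,\gamma}\text{ for some }\ell\}\le\alpha\Big\},
\end{equation}
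where the set always contains $0$. The QFMCT rejects $\mathcal H_0^{(\ell)}$ if
$Q_{N\ell}>q_{\ell,\widehat\gamma}$, and it rejects $\mathcal H_0$ if some local
hypothesis is rejected.

\begin{lemma}\label{lem:test}
Assume (A1)--(A3), $Q^1\rightsquigarrow Q$, and $B=B_N\to\infty$ at any rate. For
every index set $\mathcal T$ of true local hypotheses, the limit
\[
\lim_{N\to\infty}P\big(Q_{N\ell}>q_{\ell,\widehat\gamma}
\text{ for some }\ell\in\mathcal T\big)
\]
exists and is at most $\alpha$. It equals $\alpha$ if $\mathcal T=\{1,\dots,L\}$.
\end{lemma}

The condition $Q^1\rightsquigarrow Q$ holds for the parametric bootstrap by
Theorem~\ref{thm:main}. In the appendix we also verify it for the Monte-Carlo
approach and the wild bootstrap. All three tests therefore have asymptotic level
$\alpha$ and asymptotically control the family-wise error rate in the strong
sense. This gives Lemmas~3.3, 4.2 and~5.1 of \cite{SPM} and their wild bootstrap
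counterpart.

\section{Conclusion}\label{sec:concl}

The parametric bootstrap for the QFMCT is consistent because $\hS$ is. Its
Gaussian part is exact for every $N$, and only a matrix has to converge. The
calibration \eqref{eq:level} is stable because a minimum of $L$ uniform variables
has an $L$-Lipschitz distribution function, whatever their dependence. Neither
observation is tied to expectation vectors, so both should be useful for QFMCTs
based on other asymptotically normal estimators.

\appendix
\section{Proofs}

The component-wise statistics need no separate treatment. Take $L=d$,
$C_j=P_aD_j$ and $M_j(S)=\widetilde M(P_a,S^{(j)})$. Cyclic invariance of the
trace gives $v_j=\widetilde v_j$. Hence $\psi=\widetilde\psi$, and (A3) becomes
the standing assumption $\widetilde v_j(\Sigma)>0$. In particular, part (b) of
Theorem~\ref{thm:main} is a special case of part (c).

\begin{proof}[Proof of \eqref{eq:basic}]
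For i.i.d.\ error vectors within each group this is classical. Since the model only
fixes the laws of the components and the covariance matrix, we give the argument.
For fixed $i$, the sequence $(\|\epsilon_{ik}\|^2)_k$ is a sum of $d$ identically
distributed integrable sequences, so it is uniformly integrable. It dominates the
independent variables $V_k=\epsilon_{ikj}\epsilon_{ikj'}$, which have mean
$(\Sigma_i)_{jj'}$. Truncation at $c>0$ gives
\[
\E\Big|\frac1{n_i}\sum_{k=1}^{n_i}(V_k-\E V_k)\Big|
\le\frac c{\sqrt{n_i}}+2\sup_k\E\big[|V_k|\ind\{|V_k|>c\}\big].
\]
Let $N\to\infty$ and then $c\to\infty$. As $\overline X_i\toP\mu_i$ by Chebyshev's
inequality, we obtain $\hS_i\toP\Sigma_i$. Moreover,
$\sup_k\E[\|\epsilon_{ik}\|^2\ind\{\|\epsilon_{ik}\|>\delta\sqrt{n_i}\}]\to0$ for
each $\delta>0$. This implies Lindeberg's condition, so
$\sqrt{n_i}(\overline X_i-\mu_i)\toD\mathcal N_d(0,\Sigma_i)$. Now use (A1) and
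the independence of the groups.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
For $\ell\in\mathcal T$ we have $Q_{N\ell}=T_N^\top K_\ell(\widetilde\Sigma)T_N$.
The joint convergence thus follows from \eqref{eq:basic}, \eqref{eq:K} and
Slutsky's theorem. Diagonalizing $\Sigma^{1/2}K_\ell(\Sigma)\Sigma^{1/2}$ shows
that $Q_\ell$ is distributed as a weighted sum of independent $\chi_1^2$
variables. By (A3), some weight is nonzero, so $Q_\ell$ has no atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stack the vectors $n_i^{-1/2}\sum_kY_{ik}$ into $G_N\in\R^{ad}$. For every $N$,
this vector is standard normal and independent of the data. Let $J_N$ be the direct
sum of the group-wise empirical covariance matrices of the $Y_{ik}$, so that
$J_N\toP I_{ad}$. By linearity,
\[
\sqrt N\,\overline X^\star=\hS^{1/2}G_N,\qquad
\hS^\star=\hS^{1/2}J_N\hS^{1/2}.
\]
The square root is continuous on the positive semidefinite matrices. Therefore
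$\hS^{1/2}\toP\Sigma^{1/2}$ and $\hS^\star\toP\Sigma$.

Put $Z_N=\Sigma^{1/2}G_N$, which has the law of $Z$ and is independent of the
data. Since the law of $G_N$ is fixed,
\[
\sqrt N\,\overline X^\star-Z_N=(\hS^{1/2}-\Sigma^{1/2})G_N\toP0 .
\]
Under (A3), we get in the same way from \eqref{eq:K}
\begin{equation}\label{eq:key}
Q_{N\ell}^\star-\psi_\ell(Z_N,\Sigma)
=G_N^\top\big[\hS^{1/2}K_\ell(\hS^\star)\hS^{1/2}
-\Sigma^{1/2}K_\ell(\Sigma)\Sigma^{1/2}\big]G_N\toP0 .
\end{equation}
So in both (a) and (c), the bootstrap statistic $V_N$ satisfies
$V_N-V_N^\circ\toP0$ for a vector $V_N^\circ$ that is independent of the data and
distributed as the claimed limit $V$. Consequently,
\[
\sup_f\big|\E[f(V_N)\mid X]-\E f(V)\big|
=\sup_f\big|\E[f(V_N)-f(V_N^\circ)\mid X]\big|
\le\E\big[\min(2,\|V_N-V_N^\circ\|)\mid X\big].
\]
The expectation of the right-hand side tends to $0$ by bounded convergence. This
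proves (a) and (c), and hence (b).
\end{proof}

\paragraph{Monte-Carlo approach}
Replacing $G_N$ by $G$ and $\hS^\star$ by $\hS$ in \eqref{eq:key}, the same proof
gives $Q_N^{MC}\rightsquigarrow Q$.

\paragraph{Wild bootstrap}
Let $W_{ik}$ be i.i.d.\ weights with mean $0$ and variance $1$, independent of the
data. Compute $\overline X^\dagger$, $\hS^\dagger$, $Q_N^\dagger$ and
$\widetilde Q_N^\dagger$ from $X_{ik}^\dagger=W_{ik}(X_{ik}-\overline X_i)$. The
finite fourth moment of the weights assumed by \cite{SPM} is not needed.

\begin{theorem}\label{thm:wild}
Theorem~\ref{thm:main} holds with $\dagger$ in place of $\star$.
\end{theorem}

\begin{proof}
We use two replicates, a device of \cite{Hoeffding}. Let $(W_{ik}')$ be an
independent copy of the weights, and mark the statistics computed from it by a
prime. The vectors
\[
(W_{ik}\epsilon_{ik}^\top,\;W_{ik},\;W_{ik}'\epsilon_{ik}^\top,\;W_{ik}')^\top
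\]
satisfy the model of Section~\ref{sec:model} with mean $0$ and covariance matrices
$\Sigma_i\oplus1\oplus\Sigma_i\oplus1$. Thus \eqref{eq:basic} applies to them. Now
$X_{ik}^\dagger$ is the image of $(W_{ik}\epsilon_{ik}^\top,W_{ik})^\top$ under
the matrix $(I_d,\;\mu_i-\overline X_i)$, which does not depend on $k$ and tends to
$(I_d,\;0)$ in probability. Group means and empirical covariance matrices transform
accordingly. By Slutsky's theorem, $\hS^\dagger$ and $\hS^{\dagger\prime}$ tend to
$\Sigma$ in probability, and
$\sqrt N(\overline X^\dagger,\overline X^{\dagger\prime})\toD(Z,Z')$ with an
independent copy $Z'$ of $Z$. Under (A3), \eqref{eq:K} then gives
$(Q_N^\dagger,Q_N^{\dagger\prime})\toD(Q,\psi(Z',\Sigma))$.

In both cases we have a pair $(V_N,V_N')$ that is i.i.d.\ given the data and
converges in distribution to an i.i.d.\ pair $(V,V')$. For bounded continuous $f$
and $h=f-\E f(V)$, it follows that
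\[
\E\big[(\E[h(V_N)\mid X])^2\big]=\E[h(V_N)h(V_N')]\to(\E h(V))^2=0 .
\]
So $\E[f(V_N)\mid X]\toP\E f(V)$ for every bounded Lipschitz $f$. This is an
equivalent definition of $V_N\rightsquigarrow V$ \citep[Lemma~2.5]{BK}.
\end{proof}

\paragraph{Level and family-wise error rate of the tests}
It remains to pass from $Q^1\rightsquigarrow Q$ to the rejection probabilities.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\widehat P$ be the empirical distribution of $Q^1,\dots,Q^B$. For
$t,u\in\R$ and $x\in\R^L$, define
\begin{align*}
p_\ell(t)&=P(Q_\ell\ge t), & m(x)&=\min_\ell p_\ell(x_\ell), &
H(u)&=P(m(Q)\le u),\\
\widehat p_\ell(t)&=\widehat P\{x:x_\ell\ge t\}, &
\widehat m(x)&=\min_\ell\widehat p_\ell(x_\ell), &
\widehat H(u)&=\widehat P\{\widehat m\le u\}.
\end{align*}

\emph{1. The test in terms of $p$-values.}
For $\gamma\in\Gamma_B$, we have $t>q_{\ell,\gamma}$ if and only if at least
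$B-B\gamma$ of the $Q_\ell^b$ are smaller than $t$, that is, if and only if
$\widehat p_\ell(t)\le\gamma$. This also holds with ties. The average in
\eqref{eq:level} is therefore $\widehat H(\gamma)$. Since $\widehat H$ is
nondecreasing with $\widehat H(1)=1>\alpha$, and $\widehat p_\ell$ takes values in
$\Gamma_B\cup\{1\}$,
\begin{equation}\label{eq:pvalue}
Q_{N\ell}>q_{\ell,\widehat\gamma}
\iff\widehat p_\ell(Q_{N\ell})\le\widehat\gamma
\iff\widehat H\big(\widehat p_\ell(Q_{N\ell})\big)\le\alpha .
\end{equation}

\emph{2. The function $H$.}
By Lemma~\ref{lem:limit}, the functions $p_\ell$ and $m$ are continuous, and each
$U_\ell=p_\ell(Q_\ell)$ is uniform on $(0,1)$. As $m(Q)=\min_\ell U_\ell$, we have
for $u<w$
\begin{equation}\label{eq:lip}
0\le H(w)-H(u)\le\sum_{\ell=1}^LP(u<U_\ell\le w)\le L(w-u).
\end{equation}
In particular, $H(\gamma_0)=\alpha$ for some $\gamma_0$. To see that $\gamma_0$ is
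unique, suppose $H(u)=H(w)=\alpha$ with $u<w$. Since $0<\alpha<1$, the continuous
function $g(y)=m(\psi(\Sigma^{1/2}y,\Sigma))$ on $\R^{ad}$ takes a value $\le u$
and a value $>w$. By the intermediate value theorem, the open set $\{u<g<w\}$ is
nonempty. It thus has positive standard normal measure, which contradicts
$H(u)=H(w)$.

\emph{3. Uniform approximation.}
Let $\Delta$ be the largest of the $L+1$ distances
\[
\sup_t|\widehat p_\ell(t)-p_\ell(t)|\quad(\ell=1,\dots,L),\qquad
\sup_u|\widehat P\{m\le u\}-H(u)| .
\]
If $A=\{x:x_\ell\ge t\}$ or $A=\{m\le u\}$, then $P(Q\in\partial A)=0$ by Step~2.
Given the data, $\widehat P(A)$ has variance at most $1/B$ and mean
$P(Q^1\in A\mid X)$, which tends to $P(Q\in A)$ in probability by the portmanteau
theorem. Hence $\widehat P(A)\toP P(Q\in A)$. Pointwise convergence of distribution
or survival functions to a continuous one is uniform, by monotonicity and a finite
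grid. Thus $\Delta\toP0$.

From $|\widehat m-m|\le\Delta$ we get
$\{m\le u-\Delta\}\subset\{\widehat m\le u\}\subset\{m\le u+\Delta\}$. Applying
$\widehat P$ gives
\[
H(u-\Delta)-\Delta\le\widehat H(u)\le H(u+\Delta)+\Delta .
\]
Insert $u=\widehat p_\ell(t)$, which lies within $\Delta$ of $p_\ell(t)$, and use
\eqref{eq:lip}:
\begin{equation}\label{eq:bound}
\max_\ell\sup_t\big|\widehat H(\widehat p_\ell(t))-H(p_\ell(t))\big|
\le(2L+1)\Delta\toP0 .
\end{equation}

\emph{4. The limit.}
We may assume $\mathcal T\ne\emptyset$. By \eqref{eq:bound},
Lemma~\ref{lem:limit} and continuous mapping,
\[
\min_{\ell\in\mathcal T}\widehat H\big(\widehat p_\ell(Q_{N\ell})\big)
\toD\min_{\ell\in\mathcal T}H(U_\ell).
\]
The limit has no atom at $\alpha$, because $H(U_\ell)=\alpha$ forces
$U_\ell=\gamma_0$. By \eqref{eq:pvalue}, the probability in the lemma therefore
converges to
\[
P\Big(\min_{\ell\in\mathcal T}H(U_\ell)\le\alpha\Big)
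=P\Big(\min_{\ell\in\mathcal T}U_\ell\le\gamma_0\Big)\le H(\gamma_0)=\alpha,
\]
with equality for $\mathcal T=\{1,\dots,L\}$.
\end{proof}

\end{document}
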